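# Characterizing Tightness of LP Relaxations at a Given Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge signs of a binary pairwise model guarantee that the LP relaxation of MAP inference on the triplet-consistent polytope is tight exactly when there is no odd-$K_4$ signed minor. We ask what the signs guarantee if we also know which configuration $x$ is to be optimal, as we do when learning from labeled data. We show that the relaxation is tight for all potentials with the given signs under which $x$ is optimal iff the edges that $x$ satisfies and misses contain neither a *braced square* nor an *odd wheel*. The condition can be tested in polynomial time and allows arbitrarily large odd clique minors. Requiring it for every $x$ recovers the odd-$K_4$ theorem. The result also determines when the cut condition suffices for multicommodity flows in networks with a universal vertex.

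## 1 INTRODUCTION

Finding a most likely (MAP) configuration of a binary pairwise graphical model is NP-hard. It is therefore common to solve a linear program over the local polytope LOC, or over the smaller triplet-consistent polytope TRI. Such a relaxation is *tight* if its value equals the MAP score.

Weller (2016) determined when tightness follows from signs alone. Let $G$ be a signed graph, with each edge attractive or repulsive. Call potentials *valid* if they respect these signs, the singleton potentials being arbitrary. Then LP+TRI is tight for all valid potentials iff $G$ has no odd-$K_4$ signed minor (Weller's Theorem 10). If singleton signs are also prescribed, the obstruction is an odd-$K_5$ in the suspension graph (Weller's Theorem 14).

These conditions protect all possible optima at once, whereas often only one matters. In structured prediction, a training label $x$ is known before the potentials are. Potentials that make $x$ the MAP configuration may still fail to make it optimal for the LP, and learning can then fail (Kulesza and Pereira, 2007). Similarly, a heuristic may propose a configuration that we wish to certify. This suggests a local question:

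> For which signed graphs $G$ and configurations $x$ is LP+TRI tight for all valid potentials under which $x$ is a MAP configuration?

When this holds, we say that LP+TRI is *tight at $x$*.

### 1.1 MAIN RESULTS

A configuration *satisfies* an attractive edge whose ends agree, or a repulsive edge whose ends differ. It *misses* the other edges. Our main result, Theorem 11, shows that LP+TRI is tight at $x$ iff neither of the following can be obtained by deletions and by contracting satisfied edges:

- a **braced square**: a 4-cycle of satisfied edges, with both diagonals present and missed;
- an **odd wheel**: a cycle of $k$ missed edges, with $k\ge3$ odd, and a hub joined to all its vertices by satisfied edges.

The condition is testable in polynomial time. It holds for some models with arbitrarily large odd cliques, on which no fixed Sherali-Adams level is tight for all valid potentials (§5.3). Table 1 compares it with the earlier conditions.

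| | Graph known | Signed graph known | Signed graph and $x$ known |
|---|---|---|---|
| LOC | $K_3$ | odd-$K_3$ | cycle with exactly one missed edge (Theorem 3) |
| TRI | $K_4$ | odd-$K_4$ | **braced square, odd wheels (Theorem 11)** |

*Table 1: Obstructions to tightness with arbitrary singleton potentials. The first two columns are from Weller (2016).*

Theorem 12 translates the result to multicommodity flows. Theorem 13 shows that, on the main building blocks of our class, one graph cut either certifies $x$ or improves it.

### 1.2 APPROACH AND RELATED WORK

Earlier structural conditions for tightness do not use the identity of the optimum (Weller et al., 2016; Weller, 2016; Rowland et al., 2017). Analyses that do use it rely on numerical hypotheses, such as small training loss (Meshi et al., 2016) or stability (Lang et al., 2018).

By LP duality, certifying $x$ is a multiflow problem in which satisfied edges supply capacity and missed edges are demands. The closest earlier result is by Chakrabarti et al. (2012), who proved a conjecture of Chekuri et al. (2013): for series-parallel supply graphs, the cut condition suffices iff there is no *odd spindle* minor. In our problem the supply graph has an extra vertex adjacent to all others, so their theorem applies exactly when the satisfied edges form a forest. Other sufficient conditions restrict the demand graph or use planarity (Hu, 1963; Okamura and Seymour, 1981; Poremba and Shepherd, 2026). Our characterization places no prior restriction on either graph.

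The minor relation we use appears in that literature, and also in work on multicuts by Cornaz (2011) and Lange (2020). Lange calls odd wheels *odd flow-stars*.

Our proof orients the missed edges (§4), uses the orientation to represent a fractional solution by intervals on a line (§5.1), and pastes such representations together (§5.2). The division into orientable pieces and one exceptional three-vertex graph is modeled on the theory of odd-$K_4$-free graphs (Gerards, 1988), although our minors and orientations are different. The intervals adapt the sum-and-difference device from two-commodity flows (Sakarovitch, 1973). We do not use the theorem of Guenin (2001), on which Weller's results rest.

## 2 SIGNED GRAPHS & STRONG MINORS

A *signed graph* $H=(V,S,M)$ has even edges $S$ and odd edges $M$. In our application these are the satisfied and missed edges respectively, and we use those names throughout. Parallel edges are allowed and loops are discarded.

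A nonempty set $X\subseteq V$ is *$S$-connected* if the satisfied edges inside $X$ connect it. The maximal such sets are the *$S$-components*, and $H$ is $S$-connected if $V$ is. Unless qualified, the terms path, neighbor and $k$-connected refer to edges of both kinds. A path may be a single vertex, and disjoint paths share no vertex.

### 2.1 STRONG MINORS

A *strong minor* of $H$ is obtained by deleting vertices and edges and by contracting satisfied edges. No resigning is allowed. Each vertex of a strong minor thus corresponds to an $S$-connected *branch set* of $H$.

We call $H$ **clean** if it has no braced square and no odd wheel as a strong minor. We shall also meet the *double triangle*, which has three vertices, each pair being joined by one satisfied and one missed edge.

### 2.2 BONDS AND BLOCKS

Let $H$ be $S$-connected. A *bond* is a set $U$ such that $U$ and $V\setminus U$ are both $S$-connected. An edge *crosses* $U$ if exactly one of its ends is in $U$.

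For a block $B$ of the graph $(V,S)$, let $H_B$ be obtained by contracting all satisfied edges outside $B$. An edge of $H$ *uses* $B$ if it survives in $H_B$.

**Lemma 1.** *Let $H$ be $S$-connected.*

*(a) Any nonempty family of disjoint $S$-connected sets can be enlarged to a partition of $V$ into equally many $S$-connected sets.*

*(b) The satisfied edges crossing a bond lie in one block $B$. The bond induces a bond of $H_B$, and every edge crossing it uses $B$.*

*(c) Any two edges that use a block $B$ cross a common bond of $H_B$, and hence of $H$.*

*Proof.* For (a), repeatedly add an uncovered vertex to a set that it meets by a satisfied edge. For (b), any two crossing satisfied edges lie on a cycle of satisfied edges, and contracting edges that do not cross a bond preserves it. Part (c) is clear if $B$ has two vertices. Otherwise $B$ is 2-connected, so Menger's theorem gives two disjoint paths in $B$ from the ends of one edge to the ends of the other. Apply (a) to these paths. □

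The next fact about unsigned graphs is known (see Demasi, 2012). We include a short proof.

**Lemma 2.** *Let $a,b,c,d$ be distinct vertices of a graph. Suppose that there are disjoint paths $P_{ab},P_{cd}$, and also disjoint paths $P_{ad},P_{bc}$, with the indicated ends. Then there are four disjoint connected sets, containing $a,b,c,d$ respectively, such that cyclically consecutive sets are adjacent.*

*Proof.* Use induction on the number of vertices. Let $ay$ be the first edge of $P_{ab}$. If $y\notin P_{bc}$, then $y\notin\{b,c,d\}$, and contracting $ay$ preserves the hypotheses. So assume $y\in P_{bc}$. Likewise, assume that the first edge $cz$ of $P_{cd}$ has $z\in P_{ad}$. Since $P_{ab}$ and $P_{cd}$ are disjoint, $y\ne c$ and $z\ne a$. Now take the sets $\{a\}$, $P_{bc}-c$, $\{c\}$ and $P_{ad}-a$. □

## 3 GRAPHICAL MODELS AND LP RELAXATIONS

Following Weller (2016), a model on a simple graph $G$ with vertex set $V=\{1,\dots,n\}$ assigns to $z\in\{0,1\}^n$ the value
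$$\operatorname{score}(z)=-\sum_{i\in V}\theta_i z_i-\sum_{e=ij}W_e\,\mathbb 1[z_i\ne z_j].$$
Valid potentials have $W_e\ge0$ on attractive edges and $W_e\le 0$ on repulsive edges. Our characterizations are unchanged if these inequalities are required to be strict; see the proof of Theorem 4.

Given $x$, flip the variables with $x_i=1$. This preserves LOC and TRI, and turns $x$ into the zero configuration. It resigns $G$ to a graph $G_x$ whose even and odd edges are those satisfied and missed by $x$. So it suffices to study tightness at $\mathbf 0$ on a signed graph $H=(V,S,M)$, with $W\ge0$ on $S$ and $W\le0$ on $M$.

### 3.1 SEMIMETRICS AND ROUNDINGS

Add a root $0$ with $z_0=0$, and describe pseudomarginals by the probabilities $d(i,j)$ that $z_i\neq z_j$. Then TRI consists of the semimetrics $d$ on $V\cup\{0\}$, with values in $[0,1]$, in which each triangle has perimeter at most 2. LOC imposes the triangle and perimeter inequalities only on triples that contain the root (Deza and Laurent, 1997; Weller, 2016, §5.1).

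Write $h_i=d(0,i)$. The LP minimizes the negative score
$$\operatorname{loss}(d)=\sum_{i\in V}\theta_ih_i+\sum_{e=ij}W_e\,d(i,j).$$
The configuration with support $U\subseteq V$ corresponds to the cut semimetric $\delta_U$, which is 1 on pairs with exactly one member in $U$ and 0 elsewhere. Every semimetric has a positive multiple in TRI. Hence LP+TRI is tight at $\mathbf 0$ iff, for all valid potentials,
$$\operatorname{loss}(\delta_U)\ge0\ \text{ for all }U\subseteq V\quad\Longrightarrow\quad \operatorname{loss}(d)\ge0\ \text{ for all semimetrics }d.\tag{1}$$

A *rounding* of $d$ on $H$ is a family of weights $\lambda_U\ge0$, for $U\subseteq V$, such that $d_\lambda=\sum_U\lambda_U\delta_U$ satisfies
$$d_\lambda(0,i)=h_i\ \text{ for } i\in V,\qquad d_\lambda\le d\ \text{ on }S,\qquad d_\lambda\ge d\ \text{ on }M.$$
The weights need not sum to 1, and this freedom is what we gain by working at one configuration. We call $H$ *roundable* if every semimetric has a rounding on $H$. A rounding has $\operatorname{loss}(d_\lambda)\le\operatorname{loss}(d)$, so roundable graphs satisfy (1).

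Bounded intervals $A_i\subset\mathbb R$ define weights as follows. For $U\ne\emptyset$, let $\lambda_U$ be the measure of the set of points that lie in exactly those $A_i$ with $i\in U$. Then $d_\lambda(0,i)=|A_i|$ and $d_\lambda(i,j)=|A_i\triangle A_j|$.

We record two constructions that need only $|h_i-h_j|\le d(i,j)\le h_i+h_j$.

- **Nesting.** If $M=\emptyset$, the intervals $[0,h_i]$ give a rounding with $d_\lambda(i,j)=|h_i-h_j|$.
- **Splitting.** Take a rounding on the subgraph induced by each $S$-component, and add these together. Vertices in different $S$-components get $d_\lambda(i,j)=h_i+h_j$. All edges between such vertices are missed, so this is a rounding on $H$.

### 3.2 LOC, AND OBSTRUCTIONS FOR TRI

For LOC the answer is simple. It is the weak balance condition of Davis (1967), applied to $G_x$.

**Theorem 3.** *LP+LOC is tight at $x$ iff no cycle of $G$ contains exactly one missed edge.*

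*Proof.* If there is no such cycle, then no $S$-component contains a missed edge. Nesting and splitting therefore round every point of LOC.

Otherwise, put $|W_e|=1$ on such a cycle and set all other potentials to zero. Every cut has nonnegative loss. Take $h\equiv\frac12$, with $d=1$ on the missed edge of the cycle and $d=0$ on all other pairs in $V$. This point of LOC has loss $-1$. □

For TRI, the examples are the odd spindles of Chekuri et al. (2013), with one vertex serving as the root.

**Theorem 4.** *If $H$ is not clean, then (1) fails. It fails even for some potentials that have all $W_e\ne0$ and make $\mathbf 0$ the unique MAP configuration.*

*Proof.* First let $H$ be one of the obstructions, with $W=1$ on $S$ and $W=-1$ on $M$. Let $z$ be the indicator vector of $U$.

For an odd wheel with hub $c$ and rim $1,\dots,k$, put $\theta_c=-1$ and $\theta_i=1$ on the rim. Let $r$ be the number of rim edges crossing $U$. The loss is $2\sum_{i=1}^k z_i-r\ge0$ if $z_c=0$, and $k-1-r\ge0$ if $z_c=1$. But the path metric of the complete bipartite graph with sides $\{0,c\}$ and $\{1,\dots,k\}$ has loss $-2$.

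For a braced square on the cycle $1,2,3,4$, put $\theta=(1,-1,1,-1)$. The loss is $\sigma(\sigma+1)\ge0$, where $\sigma=z_1-z_2+z_3-z_4$. The path metric of the complete bipartite graph with sides $\{1,3\}$ and $\{0,2,4\}$ has loss $-2$.

Now let the obstruction be a strong minor of $H$. Place the potentials above on representative vertices and edges. Give a large weight to the edges of a satisfied spanning tree in each branch set, and set all other potentials to zero. Every cut still has nonnegative loss. Pull back the metric by sending each branch set to its vertex, and all other vertices to the root. The resulting semimetric $d$ has loss $-2$.

Finally, increase every $|W_e|$ by $\varepsilon$ and every $\theta_i$ by $\varepsilon(\deg i+1)$. This adds at least $\varepsilon|U|$ to the loss of $\delta_U$, while $\operatorname{loss}(d)$ stays negative for small $\varepsilon>0$. The same perturbation applies in Theorem 3. □

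## 4 ORIENTING THE MISSED EDGES

An **alignment** of an $S$-connected signed graph is an orientation of its missed edges such that, for each bond, all missed edges crossing it do so in the same direction. In this Section we show that every clean graph that is both $S$-connected and 3-connected has an alignment.

### 4.1 OBSTRUCTIONS TO ALIGNMENT

Fix a reference orientation of $M$. A bond *links* two missed edges if both cross it. The link is positive if they cross in the same direction, and negative otherwise. Let $\Gamma(H)$ be the graph on vertex set $M$ that has, for each pair, one edge of each sign with which the pair is linked.

An alignment exists iff every cycle of $\Gamma(H)$, including those of length two, has an even number of negative edges. If $H'$ is an $S$-connected strong minor of $H$, then each bond of $H'$ extends to one of $H$ by Lemma 1(a). Hence $\Gamma(H')\subseteq\Gamma(H)$.

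**Theorem 5.** *An $S$-connected signed graph has an alignment iff it has no braced square, odd wheel or double triangle as a strong minor.*

*Proof.* The diagonals of a braced square are linked with both signs. In an odd wheel or a double triangle, each vertex of the missed cycle is a bond, so it would have to be a source or a sink. This is impossible on a cycle of odd length. Necessity follows.

For the converse, let $H$ be $S$-connected with no alignment, and minimal with these properties under strong minors. In particular, $H$ has no parallel satisfied edges.

Suppose that missed edges $ac$ and $bd$ are linked with both signs. One bond separates $\{a,b\}$ from $\{c,d\}$, and another separates $\{a,d\}$ from $\{b,c\}$. The four ends are therefore distinct, and Lemma 2 applied to $(V,S)$ gives a braced square.

So assume that $\Gamma(H)$ is simple. A shortest cycle $e_1,\dots,e_k$ with an odd number of negative edges has no chord, and $k\ge3$. Deleting missed edges does not change the bonds. By minimality, $M=\{e_1,\dots,e_k\}$ and $\Gamma(H)$ is this cycle.

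*Case 1: some block $B$ is used by three missed edges.* These are pairwise linked by Lemma 1(c), so $k=3$. Consider any $S$-connected strong minor in which all three survive and the satisfied edges form a single block. It has all three links, so it has no alignment. Thus $H=H_B$. Also $|V|\ge3$, since a graph on two vertices has an alignment.

For any edge $f$ of a 2-connected graph, either deleting or contracting $f$ leaves a single block (Tutte, 1966). By minimality, for each $f\in S$ this operation must destroy a missed edge. So $f$ is parallel to a missed edge. Hence $|S|\le3$, and $H$ is the double triangle.

*Case 2: each block is used by at most two missed edges.* With indices modulo $k$, choose a bond $U_i$ linking $e_i$ and $e_{i+1}$. Let $B_i$ be its block from Lemma 1(b). The missed edges using $B_i$ are exactly $e_i$ and $e_{i+1}$, so the $B_i$ are distinct.

A satisfied edge that crosses no $U_i$ could be contracted without losing a link, so there is no such edge. Thus there are no further blocks, and every edge of $B_i$ crosses $U_i$. Both sides of the induced bond of $B_i$ are connected, so $B_i$ is a single edge $f_i$.

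Hence $(V,S)$ is a tree, and its path between the ends of $e_i$ consists of $f_{i-1}$ and $f_i$. The line graph of this tree has the Hamiltonian cycle $f_1,\dots,f_k$, so it has no cut vertex. The tree is therefore a star, and the missed edges form a cycle on its leaves. If $k$ were even, making the leaves alternately sources and sinks would give an alignment. So $H$ is an odd wheel. □

### 4.2 DOUBLE TRIANGLES

The double triangle is itself clean. We show that in a larger clean graph it forces a small separator.

**Lemma 6.** *Let $K$ have vertex set $X\cup\{p,q\}$, where $X$ is $S$-connected and $p,q\notin X$. Suppose that each of the pairs $(X,p)$, $(X,q)$ and $(p,q)$ is joined by both a satisfied and a missed edge. Suppose also that $K[X]$ has two disjoint paths, each from a neighbor of $p$ to a neighbor of $q$. Then $K$ is not clean.*

*Proof.* Use induction on $|X|\ge2$. Write the paths as $R=r_1\dots r_s$ and $R'=r'_1\dots r'_t$, starting at neighbors of $p$. Contracting a satisfied edge inside $X$ preserves the hypotheses unless that edge joins $R$ to $R'$. So we may assume:

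$(*)$ For every choice of the two paths, each satisfied edge inside $X$ joins one path to the other.

Call these edges *rungs*. Since every vertex of $X$ meets a rung, $(*)$ has the following consequences.

- The two paths cover $X$, and all their edges are missed.
- The only neighbors of $p$ in $X$ are $r_1,r'_1$, and those of $q$ are $r_s,r'_t$. Otherwise a path could be shortened, leaving a vertex uncovered.
- Rungs do not cross: there are no rungs $r_ir'_j$ and $r_kr'_l$ with $i<k$ and $j>l$. Otherwise the paths $r_1\dots r_ir'_j\dots r'_t$ and $r'_1\dots r'_lr_k\dots r_s$ would violate $(*)$.

The vertex $p$ has exactly two neighbors in $X$, and has edges of both kinds to $X$. So we may name the paths so that there is a missed edge $pr_1$ and a satisfied edge $pz$, where $z=r'_1$. Similarly, $q$ has a satisfied edge to one of $r_s,r'_t$ and a missed edge to the other.

*Case 1: $|X|=2$.* If $qz$ is satisfied and $qr_1$ is missed, there is an odd wheel with hub $z$ and rim $p,r_1,q$. Otherwise $p,z,r_1,q$ is a satisfied 4-cycle with missed diagonals.

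*Case 2: $|X|\ge3$, and all rungs at $z$ go to $r_1$.* Then $X-z$ is $S$-connected. It contains a rung, so $t\ge2$. Contract $z$ into $p$. The hypotheses hold for $X-z$, with paths $R$ and $R'-z$, so induction applies.

*Case 3: there is a rung $zr_j$ with $j\ge2$.* Take $j$ maximal. Since rungs do not cross, all rungs at $r_1,\dots,r_{j-1}$ go to $z$. Thus
$$Y=X\setminus\{z,r_1,\dots,r_{j-1}\}$$
is $S$-connected, and it contains $r_j$ and $r_s$.

If $q$ has a satisfied edge to $Y$, contract $Y$ into $q$ and let $P=p\,r_1\dots r_{j-1}\,q$. Otherwise $qr'_t$ is satisfied, $r'_t=z$ and $qr_s$ is missed. In that event every rung meets $z$, and we let $P=p\,r_1\dots r_s\,q$.

Either way, $P$ is a path of missed edges with at least three vertices, each joined to $z$ by a satisfied edge. If $P$ has an odd number of vertices, close it with the missed edge $pq$. If it has an even number, contract the satisfied edge $pq$. Both give an odd wheel. □

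**Theorem 7.** *A clean, $S$-connected graph with at least four vertices either has an alignment, or can be disconnected by removing at most two vertices.*

*Proof.* Suppose that $H$ has no alignment. By Theorem 5 and Lemma 1(a), it has a double triangle strong minor whose branch sets $X_1,X_2,X_3$ partition $V$.

Let $\{i,j,k\}=\{1,2,3\}$. Contract $X_j$ and $X_k$, and apply Lemma 6 with $X=X_i$. By Menger's theorem, some $v_i\in X_i$ meets every path in $H[X_i]$ from a neighbor of $X_j$ to a neighbor of $X_k$. So $X_i-v_i$ splits into sets $Y_{ij}$ and $Y_{ik}$ with no edge between them, where $Y_{ij}$ has no neighbor in $X_k$ and $Y_{ik}$ has none in $X_j$.

Every edge leaving $Y_{ij}\cup Y_{ji}$ now ends at $v_i$ or $v_j$. Since $|V|\ge4$, one of these three unions is nonempty, and $\{v_i,v_j\}$ separates it from $v_k$. □

## 5 ROUNDING, AND THE CHARACTERIZATION FOR TRI

### 5.1 FROM ALIGNMENTS TO INTERVALS

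An alignment allows a single real function to realize the lengths of all missed edges at once.

**Lemma 8.** *Let $H$ be $S$-connected with an alignment, and let $d$ be a semimetric. There is $g\in\mathbb R^V$ with*
$$|g_i-g_j|\le d(i,j)\ \text{ for } ij\in S,\qquad g_s-g_t\ge d(s,t)\ \text{ for each missed arc } s\to t.\tag{2}$$

*Proof.* Replace each satisfied edge $ij$ by two opposite arcs of length $d(i,j)$, and give each missed arc $s\to t$ the length $-d(s,t)$. The difference constraints (2) are feasible iff no simple directed cycle has negative length. A cycle with at most one missed arc has nonnegative length, by the triangle inequality.

Suppose that a simple directed cycle has $k\ge2$ missed arcs. Removing them leaves $k$ disjoint satisfied paths. Enlarge these to a partition of $V$ by Lemma 1(a). The satisfied edges connect the parts, so take a spanning tree on the parts and let $U$ be a leaf. Then $U$ is a bond. One missed arc of the cycle enters $U$ and another leaves it, a contradiction. □

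**Lemma 9.** *An $S$-connected graph with an alignment is roundable.*

*Proof.* Given $d$, take $g$ from Lemma 8 and put
$$A_i=\left[\frac{g_i-h_i}{2},\ \frac{g_i+h_i}{2}\right].\tag{3}$$
Then $|A_i|=h_i$. Considering the disjoint, nested and overlapping cases gives
$$|A_i\triangle A_j|=\min\bigl\{h_i+h_j,\ \max(|g_i-g_j|,\,|h_i-h_j|)\bigr\}.$$
Recall that $|h_i-h_j|\le d(i,j)\le h_i+h_j$. By (2), the right side is at most $d(i,j)$ on $S$, and at least $d(i,j)$ on $M$. □

### 5.2 PASTING

Let an $S$-connected graph $H$ be the union of edge-disjoint subgraphs $H_1,H_2$, with vertex sets $V_1,V_2\ne V$. We define *pieces* $H_1^+,H_2^+$ in two situations.

- If $|V_1\cap V_2|=1$, let $H_i^+=H_i$.
- If $H$ is 2-connected and $V_1\cap V_2=\{u,v\}$, obtain $H_1^+$ from $H_1$ as follows. Add a satisfied edge $uv$ if $H_2$ is $S$-connected, and add a missed edge $uv$ if $H_2$ has any missed edge. Define $H_2^+$ symmetrically.

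**Lemma 10.** *The pieces are $S$-connected strong minors of $H$. If both are roundable, then so is $H$.*

*Proof.* The first claim is clear for one shared vertex, so suppose there are two. Every vertex of $H_i$ has a satisfied path within $H_i$ to $u$ or $v$, and at least one $H_i$ is $S$-connected. Hence both pieces are $S$-connected. To see that $H_1^+$ is a strong minor, we reduce $H_2$ to the added edges.

If $H_2$ is not $S$-connected, it has two $S$-components, containing $u$ and $v$ respectively. By 2-connectivity, $H_2$ has a path from $u$ to $v$, so a missed edge joins these components. Contract each of them. If $H_2$ is $S$-connected and has no missed edge, reduce a satisfied path from $u$ to $v$ to one edge.

In the remaining case, add a satisfied edge $f=uv$ to $H_2$. The resulting graph is 2-connected. Let $B$ be the block of its satisfied edges that contains $f$. Suppose that no missed edge uses $B$. For each vertex $w$ of $B$, the set contracted onto $w$ is then attached to the rest of the graph only through $w$, so it equals $\{w\}$. But then every missed edge uses $B$, a contradiction. By Lemma 1(c), $f$ and some missed edge cross a common bond. This is also a bond of $H_2$, and contracting its sides gives edges $uv$ of both kinds.

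For the second claim, fix $d$. Suppose that roundings $\lambda^1,\lambda^2$ on $H_1,H_2$ give the same distances on $T\cup\{0\}$, where $T=V_1\cap V_2$. Add weight to the empty set so that their total weights agree. Since $|T|\le2$, for each $Z\subseteq T$ they now give the same total weight $m(Z)$ to the sets that meet $T$ in exactly $Z$. Then
$$\lambda_U=\frac{\lambda^1_{U\cap V_1}\,\lambda^2_{U\cap V_2}}{m(U\cap T)},\qquad\text{with }0/0=0,$$
has marginals $\lambda^1$ and $\lambda^2$, so it is a rounding on $H$. This settles the case $|T|=1$.

For $T=\{u,v\}$, let $I_i$ be the set of values $d_\lambda(u,v)$ over all roundings $\lambda$ of $d$ on $H_i$. By convexity, it is a nonempty subinterval of $[\,|h_u-h_v|,\ h_u+h_v\,]$. We need $I_1\cap I_2\ne\emptyset$, so suppose that $I_1$ lies entirely below $I_2$.

Then $H_1$ is $S$-connected, since otherwise splitting gives $h_u+h_v\in I_1$. Also $H_2$ has a missed edge, since otherwise nesting gives $|h_u-h_v|\in I_2$. So $H_2^+$ has a satisfied edge $uv$, and $H_1^+$ has a missed edge $uv$. Their roundings give a point of $I_2$ that is at most $d(u,v)$, and a point of $I_1$ that is at least $d(u,v)$. This is a contradiction. □

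### 5.3 MAIN THEOREM

**Theorem 11.** *For a signed graph $H$, the following are equivalent:*

1. *$H$ is clean;*
2. *$H$ is roundable;*
3. *implication (1) holds for all valid potentials.*

*In particular, LP+TRI is tight at $x$ iff $G_x$ has neither a braced square nor an odd wheel as a strong minor. This can be decided in polynomial time.*

*Proof.* We first show, by induction on $|V|$, that clean graphs are roundable. On at most three variables, TRI is the marginal polytope, so every semimetric is itself a nonnegative combination of cuts.

Let $|V|\ge4$. By splitting, we may assume that $H$ is $S$-connected. If $H$ has an alignment, apply Lemma 9. Otherwise, by Theorem 7, $H$ either has a cut vertex, or is 2-connected with a separator of size two. By Lemma 10 the corresponding pieces are clean, and they have fewer vertices. They are therefore roundable, and so is $H$.

Roundable graphs satisfy (1) by §3.1. Graphs that satisfy (1) are clean by Theorem 4. This proves the equivalence.

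For the algorithm, the equivalence and Lemma 10 show that $H$ is clean iff both its pieces are. Pass to the $S$-components, and decompose repeatedly until every piece has at most three vertices or is 3-connected. This yields $O(n)$ pieces. The small pieces are clean. A 3-connected piece is clean iff it has an alignment, by Theorem 7 and Lemma 9.

It remains to construct $\Gamma$ for each such piece and check its signs. By Lemma 1(a), arcs $s\to t$ and $s'\to t'$ are positively linked iff there are disjoint satisfied paths from $s$ to $s'$ and from $t$ to $t'$. For negative links, exchange $s'$ and $t'$. The two disjoint paths problem is solvable in polynomial time (Shiloach, 1980). □

**Corollaries.** *The global theorem.* Up to isomorphism, an odd-$K_4$ has three resignings: the one with all edges odd, the braced square, and the odd wheel with $k=3$. Every larger odd wheel has this last graph as a signed minor. Since resignings may be performed before deletions and contractions, $G$ has no odd-$K_4$ signed minor iff every $G_x$ is clean. So Weller's Theorem 10 is Theorem 11 applied to all $x$ at once.

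*Large odd cliques.* Let the satisfied edges form a chain of arbitrary connected graphs $C_1,\dots,C_k$. Here $C_j$ contains distinct nonadjacent vertices $v_{j-1},v_j$, and the only overlaps are $C_j\cap C_{j+1}=\{v_j\}$. Join all pairs $v_i,v_j$ by missed edges. By Lemma 1(b), any bond that separates two of the $v_j$ separates an initial segment of them from the rest. Orienting by index is therefore an alignment, and LP+TRI is tight at $\mathbf 0$. Yet the graph contains an odd-$K_{k+1}$, so by Weller's Theorem 7, clusters of size $k$ do not give tightness for all valid potentials.

*Margins.* Let $G_x$ be clean. After flipping, apply Theorem 11 with every $\theta_i$ replaced by $\theta_i-\gamma$. This shows that if $x$ beats every configuration by $\gamma$ times its Hamming distance from $x$, then it beats every point of TRI by $\gamma\sum_ih_i$. Thus hard-margin training over valid potentials has the same feasible set with LP+TRI as with exact inference, whenever all training labels pass our test. Taking $\gamma$ small shows also that if $x$ is the unique MAP configuration, it is the unique LP optimum.

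*Multiflows.* Regard $S$ as supply edges and $M$ as demand edges. The network is *cut-sufficient* if, for all capacities and demands, a fractional multiflow exists whenever no cut has more demand than capacity. An *odd spindle* has supply graph $K_{2,k}$ with $k\ge3$ odd, a demand cycle on the side of size $k$, and a demand edge on the other side.

**Theorem 12.** *If deleting some vertex $r$ from a network leaves a clean graph, then the network is cut-sufficient. If some vertex $r$ has both a supply and a demand edge to every other vertex, then the network is cut-sufficient iff it has no odd spindle as a strong minor.*

*Proof.* Take $r$ as the root. Let $W$ be the capacity on supply edges and minus the demand on demand edges, and let $\theta_i$ be capacity minus demand between $r$ and $i$. A multiflow exists iff $\operatorname{loss}(d)\ge0$ for all semimetrics $d$ (Schrijver, 2003, Chapter 70). The cut condition is the left side of (1), so Theorem 11 gives the first claim.

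For the second claim, cut-sufficiency passes to strong minors and fails for odd spindles, as in Theorem 4. Conversely, if the network is not cut-sufficient, then deleting $r$ leaves a braced square or odd wheel strong minor. Together with suitable edges at $r$, either one forms an odd spindle. □

Since any vertex may serve as $r$, the first claim also gives a guarantee when singleton signs are known. It suffices that the signed suspension graph, resigned by $x$, becomes clean after deleting one vertex.

Finally, an alignment allows the LP to be replaced by a graph cut.

**Theorem 13.** *Suppose that an alignment is given for the subgraph induced by each $S$-component of $G_x$. For any valid potentials, one minimum cut computation on $2n+2$ nodes either shows that $x$ is a MAP configuration, or finds a configuration with a higher score.*

*Proof.* Flip so that $x=\mathbf 0$. Orient the edges between $S$-components according to a fixed order of the components. These arcs lie on no directed cycle, so the conclusion of Lemma 8 still holds. For $a\le b$ in $\mathbb R^V$, put $z=b-a$ and
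$$F(a,b)=\sum_i\theta_iz_i+\sum_{ij\in S}W_{ij}\bigl(|a_i-a_j|+|b_i-b_j|\bigr)+\sum_{s\to t}|W_{st}|\bigl(2\max(0,b_t-a_s)-z_s-z_t\bigr).$$
Minimizing $F$ over binary vectors $a\le b$ is a minimum cut problem. For such vectors, $z$ is a configuration and $z_sz_t\le\max(0,b_t-a_s)$, so the loss of $z$ is at most $F(a,b)$. A negative minimum therefore yields a better configuration.

Conversely, suppose that some $d=\delta_U$ has negative loss, and let $[a_i,b_i]$ be the intervals (3). By (2), $F(a,b)\le\operatorname{loss}(d)<0$. Term by term,
$$F(a,b)=\int_{-\infty}^{\infty}F\bigl(\mathbb 1[a>\tau],\mathbb 1[b>\tau]\bigr)\,d\tau,$$
so $F$ is negative at some binary pair. □

## 6 DISCUSSION, FUTURE WORK

Theorem 11 says that whenever LP+TRI is loose, every MAP configuration displays a braced square or an odd wheel. Fixing the optimum changes the picture in two ways. (a) Resignings are no longer equivalent. An odd-$K_4$ with all six edges missed is harmless, while its other two resignings are obstructions. (b) The list of obstructions becomes infinite, because no odd wheel is a strong minor of another.

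We have treated singleton potentials as arbitrary, which suits models where they depend on the input. With prescribed singleton signs, Theorem 12 gives only a sufficient condition. An exact local version of Weller's Theorem 14 would amount to characterizing all cut-sufficient networks, which we have not done. It would also be interesting to know whether excluding odd wheels alone guarantees tightness at $x$ for clusters of size four.
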